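\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\mre}{\mathrm{e}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\LARGE \bf A short proof of the variance scaling of leader-follower systems in directed lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit leader-follower consensus on the $D$-dimensional directed lattice, with unit gains, independent unit white noise at the followers, and a noise-free leader that is seen from the upstream boundary. Lin showed that the steady-state variance of the $n$th follower on the diagonal has order $\sqrt{n}$ in 1D, has order $\log n$ in 2D, and is bounded in 3D. We give a simpler proof. In every dimension, one application of Jensen's inequality bounds this variance by $\frac12\sum_{k<n}c_k^D$, where $c_k=4^{-k}\binom{2k}{k}$. The bound is exact in 1D, and the series converges for $D\ge3$. In 2D, the same application of Jensen's inequality comes within $1/8$ of Lin's lower bound. We recover the exact formulas and the leading constants, and the only asymptotic estimate of factorials that we need is Wallis' formula.
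\end{abstract}

\section{Introduction}

In a leader-follower network, one agent knows the desired trajectory, and the others try to track it by comparing their states with those of their neighbors. Noise enters at every follower, so errors accumulate along the paths that carry the leader's information. How fast they accumulate depends on the dimension of the network. For consensus on undirected tori, the variance per agent grows linearly with the network size in 1D and logarithmically in 2D, and it is bounded in 3D~\cite{bamjovmitpat12}.

Lin~\cite{lin16} proved the counterpart for directed lattices with unit gains and independent unit white noise. There the variance along the diagonal has square-root growth in 1D and logarithmic growth in 2D, and it is bounded in 3D. Earlier work on the 1D and 2D cases is in~\cite{linfarjovTAC12,linfarjov12}. The only proof of the full result that we know of is the one in~\cite{lin16}, which treats the three dimensions separately. In each, a Toeplitz or block Toeplitz resolvent is inverted to write the variance as a sum of ratios of factorials. The 2D sum is then enclosed between sums over two triangles, and the 3D sum between sums over two pyramids. Each layer of a pyramid is estimated by locating the largest trinomial coefficient and applying Stirling's formula, as in the classical proof of P\'olya's theorem~\cite{doysne84}.

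Our contribution is to replace these upper estimates by a single inequality. The variance in dimension $D$ is the time integral of the $D$th power of one scalar function, and that function is a weighted average of the numbers $c_k=4^{-k}\binom{2k}{k}$. Moving the power inside the average leaves a single sum of the terms $c_k^D$, which have order $k^{-D/2}$. The three regimes are those of the series $\sum k^{-D/2}$. In particular, the 3D case, which is the longest in~\cite{lin16}, becomes immediate, together with all higher dimensions.

Two ingredients come from~\cite{lin16}: the use of the covariance integral, and the one-line lower bound in 2D. We derive both the variance formula and this bound below, so no result of~\cite{lin16} is assumed. Writing a lattice quantity as the integral of a product of 1D factors is a classical device for random walks~\cite{mon56,nov14}, and it has been applied to Gramians of infinite lattices~\cite{klisor18}. Our averaging weights come from the familiar fact that two independent Poisson variables are binomial given their sum. The convexity step is the standard one for doubly stochastic averages~\cite{harlitpol52}. We have not seen these last two tools applied to this problem.

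Section~\ref{sec.var} describes the model, states the results, and relates them to random walks. Section~\ref{sec.proof} contains the proofs, and Section~\ref{sec.concl} concludes.

\section{Leader-follower systems on directed lattices}
\label{sec.var}

Fix integers $D,N\ge1$ and index the followers by $\bn=(n_1,\ldots,n_D)\in\{1,\ldots,N\}^D$. The deviation $x_{\bn}$ of follower $\bn$ from its desired trajectory obeys
\begin{equation}
  \label{eq.model}
  \dot{x}_{\bn} \,=\, -\sum_{a=1}^D \,(x_{\bn}-x_{\bn-\mathbf{e}_a}) \,+\, d_{\bn}.
\end{equation}
Here $\mathbf{e}_a$ is the $a$th unit vector, and the $d_{\bn}$ are independent zero-mean white noises of unit intensity. An index with a zero coordinate stands for the leader, whose deviation is identically zero. For $D=1,2,3$, these are the three systems of~\cite{lin16}. The performance measures are
\[
  V(\bn) := \lim_{t\to\infty}E\{x_{\bn}^2(t)\},
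  \qquad
  V_n := V(n,\ldots,n),
  \qquad
  \Pi_N := \frac1N\sum_{n=1}^N V_n .
\]

Throughout, sums over $k<n$ start at $k=0$, and
\[
  p_k(t) := \mre^{-t}\,\frac{t^k}{k!},
  \qquad
  q_n(t) := \sum_{k<n}p_k(t)^2,
  \qquad
  c_k := \frac{1}{4^k}\binom{2k}{k}\,\le\,1 .
\]
We use Wallis' formula in the form
\begin{equation}
  \label{eq.wallis}
  \lim_{k\to\infty}\sqrt{\pi k}\;c_k \,=\, 1 .
\end{equation}

The first lemma contains the three exact expressions in~\cite[Lemmas 1--3]{lin16}.

\begin{lemma}
\label{lem.formula}
For system~\eqref{eq.model} in any dimension $D$,
\begin{equation}
  \label{eq.formula}
  V(\bn)
  \,=\, \int_0^\infty \prod_{a=1}^D q_{n_a}(t)\,\mrd t
  \,=\, \sum_{k_1<n_1}\cdots\sum_{k_D<n_D}
  \frac{(2|\bk|)!}{(2D)^{2|\bk|+1}\,(k_1!\cdots k_D!)^2},
\end{equation}
where $|\bk|=k_1+\cdots+k_D$.
\end{lemma}

See Section~\ref{app.formula} for the proof. By~\eqref{eq.formula}, $V(\bn)$ increases in each coordinate and does not depend on $N$, so it makes sense to let $n\to\infty$ in $V_n$.

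The second lemma, proved in Section~\ref{app.jensen}, is the main step. It estimates the integrand in~\eqref{eq.formula} before the product is expanded.

\begin{lemma}
\label{lem.jensen}
For system~\eqref{eq.model} in any dimension $D$,
\begin{equation}
  \label{eq.main}
  V_n \,\le\, \frac12\sum_{k<n}c_k^D,
\end{equation}
with equality when $D=1$.
\end{lemma}

By~\eqref{eq.wallis}, the right-hand side has order $\sqrt n$ for $D=1$, order $\log n$ for $D=2$, and order $1$ for $D\ge3$. The next three propositions give the precise results. They are proved in Sections~\ref{app.1d}--\ref{app.3d}.

\subsection{1D lattice}

On the line, the sum in~\eqref{eq.main} telescopes, which gives the remaining assertions of~\cite[Lemma~1]{lin16}.

\begin{proposition}
\label{pro.1d}
For system~\eqref{eq.model} with $D=1$,
\[
  V_n = \frac{n\,(2n)!}{4^{n}\,(n!)^2},
  \qquad
  \Pi_N = \frac{(2N+1)!}{3\cdot4^{N}\,(N!)^2},
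\]
and
\[
  \lim_{n\to\infty}\frac{V_n}{\sqrt n} = \frac1{\sqrt\pi},
  \qquad
  \lim_{N\to\infty}\frac{\Pi_N}{\sqrt N} = \frac2{3\sqrt\pi}.
\]
\end{proposition}

\subsection{2D lattice}

In the plane, we obtain the logarithmic law of~\cite[Proposition~1]{lin16} with its leading constant, from bounds that hold for every $n$.

\begin{proposition}
\label{pro.2d}
For system~\eqref{eq.model} with $D=2$,
\begin{equation}
  \label{eq.2d}
  \frac14\sum_{k<n}c_k^2 \,\le\, V_n \,\le\, \frac14\sum_{k<n}c_k^2+\frac18 .
\end{equation}
Consequently,
\[
  \lim_{n\to\infty}\frac{V_n}{\log n}
  \,=\, \lim_{N\to\infty}\frac{\Pi_N}{\log N}
  \,=\, \frac1{4\pi}.
\]
\end{proposition}

\subsection{3D lattice}

The boundedness result of~\cite[Proposition~2]{lin16} holds for all followers, and one constant serves for all dimensions from three on.

\begin{proposition}
\label{pro.3d}
For system~\eqref{eq.model} with $D\ge3$, any $N$, and any follower $\bn$,
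\[
  V(\bn) \,\le\, \frac12\sum_{k=0}^\infty c_k^3 \,<\, \infty .
\]
\end{proposition}

\subsection{Connections with random walks}

Let $u_{2k}$ be the probability that the simple random walk on the undirected lattice $\mathbb{Z}^D$ is at its starting point after $2k$ steps. Lin observed that, for $D=1,2,3$, the variance scales like
\[
  R_n := \frac1{2D}\sum_{k<n}u_{2k}.
\]
Our proofs do not use random walks, but they yield this relation in the form $V_n/R_n\to1$ for every $D$.

Indeed, a closed walk takes the same number $k_a$ of steps in the directions $\mathbf{e}_a$ and $-\mathbf{e}_a$, so
\[
  u_{2k} \,=\, \sum_{|\bk|=k}\frac{(2k)!}{(2D)^{2k}\,(k_1!\cdots k_D!)^2}.
\]
Thus $R_n$ is the part of the sum~\eqref{eq.formula} for $V_n$ in which $|\bk|<n$. For $D=1$, this means $R_n=V_n$. For $D=2$, identity~\eqref{eq.layer} below shows that $R_n$ is the left-hand side of~\eqref{eq.2d}, so $R_n\to\infty$ and $0\le V_n-R_n\le1/8$. For $D\ge3$, both $V_n$ and $R_n$ increase to the sum over all $\bk$, which is finite by Proposition~\ref{pro.3d}.

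\section{Proofs}
\label{sec.proof}

\subsection{Proof of Lemma~\ref{lem.formula}}
\label{app.formula}

Define the shift $S_a$ by $(S_ax)_{\bn}=x_{\bn-\mathbf{e}_a}$, which is zero when $n_a=1$. Then~\eqref{eq.model} reads $\dot x=-Lx+d$ with $L=\sum_a(I-S_a)$. The shifts commute and satisfy $S_a^N=0$, so
\[
  \mre^{-Lt}
  \,=\, \prod_{a=1}^D \mre^{-t}\,\mre^{tS_a}
  \,=\, \prod_{a=1}^D \,\sum_{k<N}p_k(t)\,S_a^k .
\]
This matrix decays exponentially, so the steady-state covariance is $\int_0^\infty\mre^{-Lt}\mre^{-L^Tt}\,\mrd t$. Hence $V(\bn)$ is the integral of the squared norm of row $\bn$ of $\mre^{-Lt}$.

That row has the entry $\prod_a p_{k_a}(t)$ in column $\bn-\bk$ whenever $0\le k_a<n_a$ for all $a$, and zeros elsewhere. Its squared norm is $\prod_a q_{n_a}(t)$, which proves the first equality in~\eqref{eq.formula}. For the second, expand the product and use $\int_0^\infty t^m\mre^{-\lambda t}\,\mrd t=m!/\lambda^{m+1}$ with $m=2|\bk|$ and $\lambda=2D$. \hfill$\square$

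\subsection{Proof of Lemma~\ref{lem.jensen}}
\label{app.jensen}

The square of a Poisson weight is a multiple of another Poisson weight:
\[
  p_k(t)^2 \,=\, c_k\,w_k(t),
  \qquad
  w_k(t) := \mre^{-2t}\,\frac{(2t)^{2k}}{(2k)!}.
\]
The new weights satisfy
\begin{equation}
  \label{eq.weights}
  \int_0^\infty w_k(t)\,\mrd t = \frac12,
  \qquad
  \sigma(t) := \sum_{k=0}^\infty w_k(t) = \mre^{-2t}\cosh 2t = \frac{1+\mre^{-4t}}2 \,\le\, 1 .
\end{equation}
For fixed $t$, the ratio $q_n/\sigma$ is therefore the average of the sequence $c_0,\ldots,c_{n-1},0,0,\ldots$ under the probabilities $w_k/\sigma$. Jensen's inequality for $y\mapsto y^D$ on $[0,\infty)$ gives
\begin{equation}
  \label{eq.jensen}
  q_n(t)^D \,\le\, \sigma(t)^{D-1}\sum_{k<n}c_k^D\,w_k(t) \,\le\, \sum_{k<n}c_k^D\,w_k(t),
\end{equation}
with equality throughout when $D=1$. Since $V_n=\int_0^\infty q_n(t)^D\,\mrd t$, integration gives~\eqref{eq.main}. \hfill$\square$

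\subsection{Proof of Proposition~\ref{pro.1d}}
\label{app.1d}

The recurrence $2nc_n=(2n-1)c_{n-1}$ gives $\frac12c_k=(k+1)c_{k+1}-kc_k$. Hence $V_n=nc_n$ by Lemma~\ref{lem.jensen}. With $V_0=0$, the same recurrence gives
\[
  (2n+1)V_n-(2n-1)V_{n-1} \,=\, (2n+1)\,nc_n-(2n-2)\,nc_n \,=\, 3V_n .
\]
Summing over $n=1,\ldots,N$ yields $\Pi_N=(2N+1)c_N/3$. These are the two closed forms, and the limits follow from~\eqref{eq.wallis}. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro.2d}}
\label{app.2d}

Keep the factor $\sigma$ in~\eqref{eq.jensen}. Since $\sum_{k<n}c_k^2w_k\le1$,
\[
  q_n(t)^2 \,\le\, \frac12\sum_{k<n}c_k^2\,w_k(t)+\frac12\,\mre^{-4t},
\]
and integration gives the upper bound in~\eqref{eq.2d}.

For the lower bound we follow~\cite{lin16}. For each $k<n$, the sum~\eqref{eq.formula} for $V_n$ contains all terms with $|\bk|=k$. By Vandermonde's identity $\sum_i\binom ki^2=\binom{2k}k$, their total is
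\begin{equation}
  \label{eq.layer}
  \frac1{4^{2k+1}}\binom{2k}k\sum_{i=0}^k\binom ki^2 \,=\, \frac{c_k^2}4 .
\end{equation}
The other terms are positive, so~\eqref{eq.2d} holds.

By~\eqref{eq.wallis}, $kc_k^2\to1/\pi$, so~\eqref{eq.2d} gives $V_n/\log n\to1/(4\pi)$. The limit for $\Pi_N$ follows because $\frac1N\sum_{n=1}^N\log n=\log N+O(1)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pro.3d}}
\label{app.3d}

Monotonicity, Lemma~\ref{lem.jensen}, and $c_k\le1$ give $V(\bn)\le V_N\le\frac12\sum_{k\ge0}c_k^3$. The series converges because $c_k^3=O(k^{-3/2})$ by~\eqref{eq.wallis}. \hfill$\square$

\section{Conclusions}
\label{sec.concl}

For the directed lattice~\eqref{eq.model}, the dimension enters the diagonal variance only as the exponent in $\int_0^\infty q_n(t)^D\,\mrd t$. Jensen's inequality transfers this exponent to the coefficients $c_k$ of the 1D problem. Together with a one-line lower bound in 2D, this proves Lin's three scaling laws, with the leading constants in 1D and 2D and with a uniform bound in all dimensions $D\ge3$.

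\end{document}
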